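# Diverging bandwidths and efficient inference in nonlinear cointegrating regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric cointegrating regression with any fixed number of endogenous unit root regressors. When the curvature of the regression function decays fast enough, as it does for logarithms and low powers, the optimal bandwidth at a typical observation diverges. We develop the theory for this case under polynomial rate and moment conditions. The regressors have short memory linear increments, and the error is a two-sided filter of their innovations plus an independent linear process. With one regressor and bandwidths growing faster than $n^{1/6}$, kernel regression loses its immunity to endogeneity: its limit variance is in general neither the variance nor the long run variance of the error. A correction using two differences of the regressors restores standard normal inference in every dimension, for all regressor-dependent bandwidths in a wide band. We derive the optimal random bandwidth and justify its plug-in version. Conditionally on the regressors and over a class of bounded curvature, the resulting estimator is asymptotically minimax among linear estimators. When the independent error component is Gaussian, the resulting one-sided confidence bound is asymptotically optimal among all procedures, including its constant.

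*JEL Classification:* C14, C22.

*Key words and phrases:* Bandwidth selection, cointegration, efficiency, endogeneity, sojourn time, transience.

## 1 Introduction

Kernel regression on an integrated regressor has a well developed limit theory (Karlsen, Myklebust and Tjøstheim, 2007; Wang and Phillips, 2009, 2016). Its best known conclusion is that endogeneity and serial correlation need no correction. Its best known limitation is dimension. Three or more stochastic trends form a transient process, so observations do not accumulate in a bounded window.

Wang and Phillips (2020; hereafter WP) asked which bandwidth is optimal. For one exogenous regressor, they minimized the mean squared error given the regressor path and obtained
$$h\propto\big\{\sigma^2/(m''(x)^2A_n)\big\}^{1/5},\tag{1.1}$$
where $m$ is the regression function, $\sigma^2$ is the error variance and $A_n$ measures sojourn time. They left endogenous regressors and plug-in bandwidths open. Bandi, Corradi and Wilhelm (2016) study cross-validation for recurrent Markov chains. Duffy (2017) obtains uniform rates under endogeneity for data-dependent bandwidths that are bounded above.

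The analysis of WP requires $h\to0$, but their formula often asks for the opposite. Take a unit root regressor, so that $A_n$ has order $\sqrt n$, and a logarithmic $m$. Then (1.1) diverges as soon as $|x|/n^{1/8}\to\infty$. A typical observation has order $\sqrt n$, and there (1.1) has order $n^{3/10}$. This suggests a squared error of order $n^{-4/5}$, whereas a bounded window holds only about $\sqrt n$ observations.

A window of width $h\to\infty$ is occupied for spells of about $h^2$ consecutive periods. Serial dependence therefore matters again, and observations accumulate even when the regressor is transient. We develop both consequences for the model
$$y_t=m(x_t)+u_t,\qquad x_t\in\mathbb R^p,\tag{1.2}$$
where $p$ is fixed and $(\Delta x_t,u_t)$ has the short memory linear structure in A1 below. That structure allows endogenous and predetermined regressors, and it includes every stationary invertible Gaussian vector ARMA system. Bandwidths lie polynomially between $n^{1/q}$ and $n^{1/2}$, where the regressor innovations have $q\ge4$ moments. There are three contributions.

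First, for $p=1$ and $h/n^{1/6}\to\infty$, we find the limit law of the usual local linear estimator at nonrandom points of order $o(\sqrt n)$. Standard errors based on either the variance or the long run variance of $u_t$ are in general wrong.

Second, for every $p$, we construct a modified estimator of $m$ at an observed value of the regressor. Given the regressor path, it behaves as if the errors were independent and exogenous. This yields counterparts of both theorems of WP, with endogenous regressors and with or without recurrence.

Third, we determine the optimal bandwidth and weights over a class of bounded curvature, and prove conditional lower bounds. The bound for linear estimators is attained. Under Gaussianity, a feasible one-sided confidence bound attains the exact bound for all procedures. The efficient noise level is the conditional long run variance that governs optimal inference in linear cointegration (Phillips, 1991). For functions whose derivatives decay like suitable powers, the curvature can be estimated too.

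Several ingredients come from earlier work. Phillips and Park (1998) allowed increasing bandwidths in kernel autoregression for a random walk. Endogeneity is known to affect the limit of $\sum f(x_t/h)u_t$ for fixed $h$ (Chan and Wang, 2015) and for $h=\sqrt n$ (Liang et al., 2016). Our correction descends from Phillips and Hansen (1990), Saikkonen (1991) and Park (1992). Related corrections exist for parametric nonlinear models (Saikkonen and Choi, 2004) and for smoothing over time (Li, Phillips and Gao, 2020). The form of the optimal weights is due to Sacks and Ylvisaker (1978), and the lower bound arguments follow Donoho (1994) and Armstrong and Kolesár (2018). Those three papers treat fixed designs or Gaussian noise models. The main new step, in Lemmas 4.1 and 4.2, reduces (1.2) to such a model for all smooth local weights at once.

Section 2 states the results, Section 3 concludes, and Section 4 contains the proofs.

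## 2 Main results

We observe $y_1,\dots,y_n$ and $x_1,\dots,x_{n+1}$, with $x_0=0$. We write $X_n\asymp_PY_n$ when $X_n/Y_n$ and $Y_n/X_n$ are both $O_P(1)$, and $\|w\|^2=\sum_tw_t^2$.

**A1.** The sequences $\eta_t\in\mathbb R^p$ and $e_t\in\mathbb R$ are iid and mutually independent, with zero means and identity covariances. Also $\mathbb Ee_0^4<\infty$ and $\mathbb E|\eta_0|^q<\infty$ for some $q\ge4$. We have $x_t=\sum_{s=1}^t\xi_s$ and
$$\xi_t=\sum_{j\ge0}\Phi_j\eta_{t-j},\qquad u_t=\sum_{j\in\mathbb Z}\psi_j'\eta_{t-j}+v_t,\qquad v_t=\sum_{j\in\mathbb Z}\chi_je_{t-j},$$
where $\sum_j|j|(|\Phi_j|+|\psi_j|+|\chi_j|)<\infty$. Neither $\det\sum_j\Phi_je^{ijs}$ nor $\sum_j\chi_je^{ijs}$ vanishes for real $s$.

**A2.** $K$ is an infinitely differentiable symmetric probability density supported in the unit ball, with $K(0)>0$.

Fix $1/q<\gamma_1<\gamma_2<1/2$ and put $\mathcal H_n=[n^{\gamma_1},n^{\gamma_2}]$. Let $\mathcal X$ be the $\sigma$-field generated by $(\xi_t)_{t\in\mathbb Z}$, or equivalently by $(\eta_t)_{t\in\mathbb Z}$. Convergence in distribution given $\mathcal X$ means that the conditional distribution functions converge in probability. Statistics are set to zero on the asymptotically negligible events where they are undefined.

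Define $\Gamma=\mathbb E\xi_0\xi_0'$, $\Lambda=\sum_{j\ge1}\mathbb E\xi_j\xi_0'$, $\Omega=\Gamma+\Lambda+\Lambda'$ and
$$\delta_-=\sum_{j\le0}\mathbb E\xi_ju_0,\qquad \delta_+=\sum_{j\ge1}\mathbb E\xi_ju_0,$$
$$\omega^2=\sum_j\mathbb Eu_ju_0-(\delta_-+\delta_+)'\Omega^{-1}(\delta_-+\delta_+).$$
Under A1, $\omega^2=(\sum_j\chi_j)^2>0$.

For a point $x$ and bandwidth $h$, put $z_t=(x_t-x)/h$. The local linear estimator $\sum_tw_t(h)y_t$ is the intercept in the least squares regression of $y_t$ on $(1,z_t')$ with weights $K(z_t)$. The first result describes it when $h$ diverges.

**THEOREM 2.1.** *Suppose A1–A2 hold and $p=1$. Let $x=o(\sqrt n)$ and $h\in\mathcal H_n$ be nonrandom, with $h/n^{1/6}\to\infty$. Then*
$$\frac{\sum_tw_t(h)\{y_t-m(x_t)\}}{\|w(h)\|}\to_D N\Big(0,\ \omega^2+\frac{(\delta_+-\delta_-)^2}{\Omega}\Big).\tag{2.1}$$

**Remark 1.** For shrinking bandwidths the corresponding variance is $\mathbb Eu_0^2$. If $\xi_t=\eta_t$ and $u_t=\eta_{t+1}-\eta_t+e_t$, then $u_t$ has variance 3 and long run variance 1, while the variance in (2.1) is 5. If $u_t=\eta_{t+1}+\eta_t+e_t$, the three numbers are 3, 5 and 1.

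We now allow any $p$. The time spent within distance $h$ of an observed point has order
$$S(h)=h\sqrt n\quad(p=1),\qquad S(h)=h^2\log n\quad(p=2),\qquad S(h)=h^2\quad(p\ge3).$$

**A3.** The point of interest is $x=x_\tau$, where $\tau=\tau_n\in\{1,\dots,n\}$ is nonrandom. The curvature bound $M=M_n>0$ may depend on the observed regressors, and $M^2h_n^4S(h_n)\asymp_P1$ for some nonrandom $h_n\in\mathcal H_n$. The function $m$ ranges over the class $\mathcal M_n$ of functions that satisfy, for some $a\in\mathbb R^p$,
$$|m(y)-m(x)-a'(y-x)|\le M|y-x|^2/2\quad\text{whenever }|y-x|\le h_n\log n.$$

Corollary 2.1 shows how fixed functions lead to A3. Define $\pi_0,\pi_1\in\mathbb R^p$ by
$$\pi_0+\pi_1=\Omega^{-1}(\delta_-+\delta_+),\qquad \pi_1=\Gamma^{-1}\{\delta_+-\Lambda(\pi_0+\pi_1)\}.\tag{2.2}$$
To estimate them, take a nonrandom block $I\subset\{1,\dots,n\}$ of $\ell=\lfloor n^{2\gamma_1}\rfloor$ consecutive dates containing $\tau$. Let $\hat u_t$ be the residuals from the least squares regression of $y_t$ on $(1,x_t')$ over $I$. Replace each covariance above by its sample analogue on $I$, with divisor $\ell$, and truncate each series at $|j|\le\ell^{1/4}$. This gives $\hat\pi_0,\hat\pi_1$ and $\hat\omega$. The modified data and estimator are
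$$y_t^+=y_t-\hat\pi_0'\xi_t-\hat\pi_1'\xi_{t+1},\qquad \widehat m^+(h)=\sum_tw_t(h)y_t^+.$$
Write $B_m(h)=\sum_tw_t(h)m(x_t)-m(x)$ for the smoothing bias.

**THEOREM 2.2.** *Suppose A1–A3 hold. Uniformly in $h\in\mathcal H_n$ and $m\in\mathcal M_n$,*
$$\mathbb E\big[(\widehat m^+(h)-m(x))^2\mid\mathcal X\big]=(1+o_P(1))\big\{B_m(h)^2+\omega^2\|w(h)\|^2\big\}.\tag{2.3}$$
*Moreover, for every $\mathcal X$-measurable $h$ with $\mathbb P(h\in\mathcal H_n)\to1$,*
$$\frac{\widehat m^+(h)-m(x)-B_m(h)}{\hat\omega\|w(h)\|}\to_DN(0,1)\tag{2.4}$$
*given $\mathcal X$, uniformly in $m\in\mathcal M_n$.*

**Remark 2.** Two differences suffice however long the dynamics are. They do not make the error exogenous. They remove its two one-sided long run covariances with $\xi_t$, and smooth local averages are insensitive to the endogeneity that remains.

We next optimize the weights as well as the bandwidth. For $b\in\mathbb R^p$, put
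$$k_b(z)=(1+b'z-|z|^2)_+-(-1-b'z-|z|^2)_+,\qquad Q(h)=\min_b\sum_{t=1}^nk_b(z_t)^2,$$
and let $b(h)$ be a minimizer. Thus $k_0$ is proportional to the Epanechnikov kernel, and $Q(h)$ is an effective sojourn time. Define
$$h_{opt}=\arg\min_{0<h\le\infty}\Big\{\frac{4\omega^2}{M^2h^4}+Q(h)\Big\},\qquad R_n=\omega^2\Big\{\frac{4\omega^2}{M^2h_{opt}^4}+Q(h_{opt})\Big\}^{-1}.\tag{2.5}$$

The corners of $k_b$ must be rounded. Fix an infinitely differentiable $\varphi$ with $\varphi(s)=0$ for $s\le0$ and $\varphi(s)=s$ for $s\ge1$. Obtain $\tilde k_b$ from $k_b$ by replacing $s_+$ with $\varphi(s\log n)/\log n$. Let $(\hat\theta_0,\hat\theta_1)$ be the local linear coefficients of $y_t^+$ at bandwidth $h$. With $b=b(h)$, set
$$\widehat m^*(h)=\hat\theta_0+\frac{\sum_t\tilde k_b(z_t)(y_t^+-\hat\theta_0-\hat\theta_1'z_t)}{\sum_tk_b(z_t)}=:\sum_tw_t^*(h)y_t^+.$$
For any estimator $\tilde m$, write $\mathcal R(\tilde m)=\sup_{m\in\mathcal M_n}\mathbb E_m[(\tilde m-m(x))^2\mid\mathcal X]$. In the lower bounds below, procedures may use $\mathcal X$ and all the distributions and coefficients in A1.

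**THEOREM 2.3.** *Suppose A1–A3 hold.*

*(i) $h_{opt}\asymp_Ph_n$ and $R_n\asymp_P1/S(h_n)$. If $p\le2$, then*
$$h_{opt}=(1+o_P(1))\Big(\frac{C_p\,\omega^2}{M^2A_n}\Big)^{1/(4+p)},\qquad A_n=h_n^{-p}\sum_tK\Big(\frac{x_t-x}{h_n}\Big),\tag{2.6}$$
*where $C_1=15$ and $C_2=24/\pi$.*

*(ii) $\mathcal R(\widehat m^*(h_{opt}))\le(1+o_P(1))R_n$.*

*(iii) Every estimator that is affine in $(y_t)$ with $\mathcal X$-measurable coefficients satisfies $\mathcal R(\tilde m)\ge(1-o_P(1))R_n$. If $e_t$ is Gaussian, every estimator satisfies $\mathcal R(\tilde m)\ge(0.8-o_P(1))R_n$.*

**Remark 3.** For $p=1$, (2.6) is the formula of WP for the Epanechnikov kernel, with $\omega^2$ in place of the error variance and $M$ in place of $|m''(x)|$. For $p\ge3$ no local time exists, and (2.5) takes the place of that formula.

For inference, the factor 0.8 disappears. Fix $0<\alpha<\beta<1$. Let $\mathsf z_a$ be the standard normal $a$-quantile, put $c=\mathsf z_{1-\alpha}+\mathsf z_\beta$, and let $h_c$ solve
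$$M^2h^4Q(h)=c^2\omega^2.\tag{2.7}$$
Write $\hat h_{opt}$ and $\hat h_c$ for the bandwidths computed with $\hat\omega$ in place of $\omega$. The lower confidence bound for $m(x)$ is
$$\hat L=\widehat m^*(\hat h_c)-\frac M2\sum_t|w_t^*(\hat h_c)|\,|x_t-x|^2-\mathsf z_{1-\alpha}\,\hat\omega\|w^*(\hat h_c)\|.$$
Following Armstrong and Kolesár (2018), we judge a bound $L$ by the worst case $\beta$-quantile of its excess length $m(x)-L$.

**THEOREM 2.4.** *Suppose A1–A3 hold, and let $0<\epsilon<1$.*

*(i) Let $(\hat h,h)$ be $(\hat h_{opt},h_{opt})$ or $(\hat h_c,h_c)$. Uniformly in $m\in\mathcal M_n$, we have $\hat h/h\to_P1$, $\widehat m^*(\hat h)-\widehat m^*(h)=o_P(R_n^{1/2})$ and, given $\mathcal X$,*
$$\frac{\widehat m^*(\hat h)-\sum_tw_t^*(\hat h)m(x_t)}{\hat\omega\|w^*(\hat h)\|}\to_DN(0,1).$$

*(ii) With infima over $m\in\mathcal M_n$,*
$$\inf_m\mathbb P_m(\hat L\le m(x)\mid\mathcal X)\ge1-\alpha-o_P(1),\tag{2.8}$$
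$$\inf_m\mathbb P_m\big(m(x)-\hat L\le(1+\epsilon)Mh_c^2\mid\mathcal X\big)\ge\beta-o_P(1).$$

*(iii) If $e_t$ is Gaussian, there is $\beta'<\beta$ such that every bound $L$ with the coverage property (2.8) satisfies*
$$\inf_m\mathbb P_m\big(m(x)-L\le(1-\epsilon)Mh_c^2\mid\mathcal X\big)\le\beta'+o_P(1).$$

Finally, $M$ can be estimated. Fix $\gamma_3\in(\gamma_2,1/2)$. Let $\hat M$ be the operator norm of the Hessian from a local quadratic regression of $y_t$ at $x$, with kernel $K$ and bandwidth $n^{\gamma_3}$.

**COROLLARY 2.1.** *Suppose A1–A2 hold and $x=x_\tau$, with $\tau$ nonrandom and $\liminf\tau/n>0$. Let $m$ be a fixed function, three times continuously differentiable outside a compact set, with $|D^2m(y)|\asymp|y|^{\nu-2}$ and $|D^3m(y)|=O(|y|^{\nu-3})$ as $|y|\to\infty$. Suppose the sequence $h_n$ in the table lies in $\mathcal H_n$. Then A3 holds with $M=\sup_{|y-x|\le h_n\log n}|D^2m(y)|$, and $m\in\mathcal M_n$ with probability tending to one. For this $m$, Theorem 2.4(i)–(ii) remain valid when $\hat h_{opt}$, $\hat h_c$ and $\hat L$ are computed with $\hat M$.*

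| | $h_n$ | order of $R_n$ |
|---|---|---|
| $p=1$ | $n^{(3-2\nu)/10}$ | $n^{-(4-\nu)/5}$ |
| $p=2$ | $n^{(2-\nu)/6}(\log n)^{-1/6}$ | $n^{-(2-\nu)/3}(\log n)^{-2/3}$ |
| $p\ge3$ | $n^{(2-\nu)/6}$ | $n^{-(2-\nu)/3}$ |

**Remark 4.** With enough moments and a wide enough band, the corollary covers $-1<\nu<3/2$ for $p=1$ and $-1<\nu<2$ for $p\ge2$. Four moments suffice for $m(y)=a'y+\log(1+|y|^2)$, where $\nu=0$. In that example $R_n$ has order $n^{-4/5}$ for $p=1$ and $n^{-2/3}$ for every $p\ge3$. The latter reflects the fact that Brownian paths have dimension two; compare Bickel and Li (2007) for independent data on a manifold.

## 3 Conclusion

For many standard cointegrating functions, the optimal bandwidth diverges at typical observations. Endogeneity then has first order effects, but a simple correction removes them. In the linear setting of A1, the correction gives standard normal inference with any fixed number of stochastic trends. Under Gaussianity it also gives one-sided inference that is efficient given the regressors.

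The results do not cover the long memory regressors or the regressor-dependent error scale allowed by WP. Nor do they cover errors that depend nonlinearly on the regressor innovations. For squared error loss and unrestricted estimators, the minimax constant is determined only within a factor of 1.25.

## 4 Proofs

Put $d_t=x_t-x$. The letters $C$ and $c_0$ denote positive constants that may change from line to line. A *band* is any interval $[n^\gamma,n^{\gamma'}]$ with $1/q<\gamma<\gamma'<1/2$. The lemmas hold for every band, so bandwidths may be multiplied by constants or logarithms. On a band, $S(h)\ge h^2$ for large $n$.

Let $\mathcal F$ be the set of infinitely differentiable functions supported in the unit ball. Let $\|f\|_J$ be the largest supremum norm of a derivative of order at most $J$. Vectors indexed by dates are extended by zeros, and $\|\Delta w\|^2=\sum_{t\in\mathbb Z}(w_t-w_{t-1})^2$. If $f$ is Lipschitz, vanishes outside the unit ball, and $f_t=f(d_t/h)$, then
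$$\|\Delta f\|^2\le\mathrm{Lip}(f)^2\Big\{2+h^{-2}\sum_t(|\xi_t|^2+|\xi_{t+1}|^2)1(|d_t|\le h)\Big\}.\tag{4.1}$$

Call $\zeta_t=\sum_{j\in\mathbb Z}c_j'\eta_{t-j}$ *linear* if $\sum|j||c_j|<\infty$. Call it *null* if in addition
$$\sum_{j\le0}\mathbb E\xi_j\zeta_0=\sum_{j\ge1}\mathbb E\xi_j\zeta_0=0.$$
A1 is assumed throughout. The first lemma uses Fourier inversion, a standard device in this literature (see Jeganathan, 2004). Its point is the gain in (4.4).

**LEMMA 4.1.** *Let $x$ be nonrandom or equal to $x_\tau$, and let $\zeta$ be linear. For each band there are $J$ and $C$ such that, for all large $n$, all $h$ in the band and all $f\in\mathcal F$,*
$$\sum_{t=1}^n\mathbb E(1+\zeta_t^4)1(|d_t|\le h)\le CS(h),\tag{4.2}$$
$$\mathbb E\Big|\sum_{t=1}^nf(d_t/h)\zeta_t\Big|^2\le C\|f\|_J^2S(h)\log n.\tag{4.3}$$
*If $\zeta$ is null, then*
$$\mathbb E\Big|\sum_{t=1}^nf(d_t/h)\zeta_t\Big|^2\le C\|f\|_J^2S(h)/h.\tag{4.4}$$

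*Proof.* We prove the bounds for nonrandom $x$ and sums over $1\le t\le n'$, with any $n'\le n$. We allow the filter $(\Phi_j)$ to be two-sided.

This also covers $x=x_\tau$. The dates $t>\tau$ are handled by stationarity, and $t=\tau$ contributes a bounded amount. For $t<\tau$, use $\xi_t^*=-\xi_{\tau+1-t}$ and $\zeta_t^*=\zeta_{\tau-t}$. This reversal interchanges the two one-sided sums up to sign, so it preserves nullity.

Assume $\|f\|_J\le1$. Write $f((y-x)/h)=\int\hat f(\lambda)e^{i\lambda'y/h}d\lambda$, where $|\hat f(\lambda)|\le C(1+|\lambda|)^{-J}$ for every $x$. Take $J\ge p+2$ so large that $|\lambda|>h^{1/2}$ contributes at most $n^{-2}$ to the integral. Removing or restoring this region changes each sum of expectations below by $O(1)$, which is harmless.

For $s\le t$ and $|\lambda|,|\mu|\le h^{1/2}$, put $r=t-s$, $\theta=\lambda/h$, $\vartheta=(\lambda+\mu)/h$ and $\rho=|\theta|+|\vartheta|$. Write
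$$X=(\lambda'x_t+\mu'x_s)/h=\theta'(x_t-x_s)+\vartheta'x_s=\sum_ja_j'\eta_j.$$
Then
$$|a_j|\le C|\theta|+|\vartheta|\sum_{l\le s}|\Phi_{l-j}|\le C\rho\le Ch^{-1/2}.\tag{4.5}$$
Near zero, $\Psi(a)=\log\mathbb Ee^{ia'\eta_0}$ has four bounded derivatives and satisfies
$$\mathrm{Re}\,\Psi(a)\le-|a|^2/4,\qquad\nabla\Psi(a)=-a+O(|a|^2),\qquad\nabla^2\Psi(a)=-I_p+O(|a|).$$
The spectral density of $\xi$ is bounded below, and $\sum|a_j|^2=\mathrm{var}(X)$. Hence
$$|\mathbb Ee^{iX}|\le\exp\{-c_0(r|\theta|^2+s|\vartheta|^2)\}.\tag{4.6}$$
We differentiate, at $\alpha_1=\alpha_2=0$, the identity
$$\mathbb Ee^{i(X+\alpha_1\zeta_s+\alpha_2\zeta_t)}=\exp\sum_j\Psi(a_j+\alpha_1c_{s-j}+\alpha_2c_{t-j}).$$

Four derivatives in $\alpha_2$ give $|\mathbb E\zeta_t^4e^{iX}|\le C|\mathbb Ee^{iX}|$. Take $s=t$ and $\mu=0$, and bound the indicator in (4.2) by a fixed smooth function with compact support. By (4.6), the left side of (4.2) is at most
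$$C\sum_{t=1}^n\min\{1,(h^2/t)^{p/2}\}\le CS(h).$$

One derivative in each variable gives
$$\mathbb E\zeta_s\zeta_te^{iX}=\mathbb Ee^{iX}\Big\{\mathbb E\zeta_s\zeta_t-D_sD_t+O\Big(\rho\sum_j|c_j||c_{j+r}|\Big)\Big\},\tag{4.7}$$
where $D_l=\sum_jc_{l-j}'\nabla\Psi(a_j)$. Put $\varkappa_r=\sum_j|c_{t-j}|\sum_{l\le s}|\Phi_{l-j}|$. This depends only on $r$, and
$$\sum_{r\ge0}\varkappa_r\le\sum_{i,j}(1+|i|+|j|)|c_i||\Phi_j|<\infty.$$
By (4.5), $|D_s|\le C\rho$ and $|D_t|\le C(|\theta|+\rho\varkappa_r)$.

Suppose $\zeta$ is null. Then $\sum_{l\le t}\mathbb E\xi_l\zeta_t=0$, while $\sum_{l\le s}|\mathbb E\xi_l\zeta_t|\le\varkappa_r$. Therefore
$$\Big|\sum_jc_{t-j}'a_j\Big|=|\mathbb E\zeta_tX|\le\rho\varkappa_r.$$
The expansion of $\nabla\Psi$ and (4.5) now give the sharper bound $|D_t|\le C(|\theta|^2+\rho\varkappa_r)$.

We have
$$\sum_{r=0}^n|\theta|^2e^{-c_0r|\theta|^2}\le C,\qquad\sum_{r=0}^n|\theta|e^{-c_0r|\theta|^2}\le C\min(\sqrt n,|\theta|^{-1}).$$
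Also $\rho\le2(1+|\lambda|)(1+|\mu|)/h$. After summation over $r$, the last two terms of (4.7) therefore contribute at most
$$C(1+|\lambda|)(1+|\mu|)e^{-c_0s|\vartheta|^2}H(\lambda),$$
where $H=1/h$ if $\zeta$ is null, and $H=1/h+\min(\sqrt n,|\lambda|^{-1})$ in general. For each $\lambda$,
$$\sum_{s=1}^n\int(1+|\mu|)|\hat f(\mu)|e^{-c_0s|\lambda+\mu|^2/h^2}d\mu\le C\sum_{s=1}^n\min\{1,(h^2/s)^{p/2}\}\le CS(h).$$
Integration against $(1+|\lambda|)|\hat f(\lambda)|H(\lambda)$ gives $CS(h)/h$ in the null case and $CS(h)\log n$ in general.

The first term of (4.7) contributes $\mathbb E\sum_{s,t}(\mathbb E\zeta_s\zeta_t)f_sf_t$, where $f_t=f(d_t/h)$. This is at most $C\,\mathbb E\sum f_t^2\le CS(h)$, which proves (4.3).

If $\zeta$ is null, then $(\sum\Phi_j)(\sum c_j)=\sum_j\mathbb E\xi_j\zeta_0=0$, so $\sum c_j=0$. Its spectral density at frequency $s$ is then at most $C|1-e^{is}|^2$. The same contribution is thus at most $C\,\mathbb E\|\Delta f\|^2\le CS(h)/h^2$, by (4.1) and (4.2). This proves (4.4). $\square$

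**LEMMA 4.2.** *Let $x=x_\tau$ and fix a band. For $J$ large enough, define*
$$[\zeta]=\sup_h\sup_{0\ne f\in\mathcal F}\frac{|\sum_tf(d_t/h)\zeta_t|}{\|f\|_JS(h)^{1/2}},$$
*with $h$ ranging over the band. Then $\mathbb E[\zeta]^2=O(\log^2n)$ if $\zeta$ is linear or $\zeta=v$, and $\mathbb E[\zeta]^2=O(n^{-1/q})$ if $\zeta$ is null. Uniformly over the band, the term in braces in (4.1) is $S(h)O_P(n^{-2/q})$.*

*Proof.* Conditioning on $\mathcal X$ and using (4.2) shows that (4.3) also holds for $v$.

Let $J_0$ be the integer in Lemma 4.1, and put $J=J_0+p+1$. Fix a smooth $g$ that equals one on the unit ball and vanishes outside the ball of radius two. Fourier series on $[-2,2]^p$ give
$$f(z)=\sum_{j\in\mathbb Z^p}\hat f_j\,g(z)e^{i\pi j'z/2},\qquad|\hat f_j|\le C\|f\|_J(1+|j|)^{-J}.$$
The $j$th function in this expansion has $\|\cdot\|_{J_0}$ norm at most $C(1+|j|)^{J_0}$. Apply Lemma 4.1, with bandwidth $2h$, to its real and imaginary parts. By Minkowski's inequality, (4.3) and (4.4) hold with the supremum over $\|f\|_J\le1$ inside the expectation.

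If $2^{i-1}<h\le2^i$, then $f(\cdot/h)=\tilde f(\cdot/2^i)$ with $\tilde f\in\mathcal F$ and $\|\tilde f\|_J\le2^J\|f\|_J$. Summing over the $O(\log n)$ values of $i$ proves the bounds on $[\zeta]$. The last claim follows from (4.2) by the same summation. $\square$

Let $Z(z)$ list the monomials of degree at most two. Put $N(h)=\#\{t\le n:|d_t|\le h\}$. Let $N_*(h)\le N(h)$ be the smallest eigenvalue of $\sum_{|d_t|\le h}Z(d_t/h)Z(d_t/h)'$. By A2, the moment matrices of the local linear and local quadratic regressions have eigenvalues at least $c_0N_*(c_0h)$.

**LEMMA 4.3.** *Let $x=x_\tau$, and let $\bar h$ be a nonrandom sequence in a band.*

*(i) For each $C$, $N(h)\asymp_PN_*(h)\asymp_PS(\bar h)$ uniformly in $h\in[\bar h/C,C\bar h]$.*

*(ii) For each $\epsilon>0$, $N(h)/S(h)$ and $S(h)/N_*(h)$ are $O_P(n^\epsilon)$ uniformly over the band.*

*(iii) If $p\le2$ and $g$ is Lipschitz with compact support and $\int g=0$, then $\sum_tg(d_t/\bar h)=o_P(S(\bar h))$.*

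*Proof.* By Einmahl (1989), partial sums of centred iid vectors with $q>3$ moments can be coupled to Brownian motion with error $o(n^{1/q})$ almost surely. Also $x_t-(\sum\Phi_j)\sum_{s=1}^t\eta_s=\tilde\xi_0-\tilde\xi_t$, where $\tilde\xi$ is stationary with $q$ moments. So there is a Brownian motion $W$ with covariance $\Omega$ such that $\sup_{s\le n}|x_{\lceil s\rceil}-W_s|=o_P(\bar h)$. For Lipschitz $g$ supported in $\{|z|\le R\}$, it follows that
$$\Big|\sum_tg\Big(\frac{d_t}{\bar h}\Big)-\int_0^ng\Big(\frac{W_s-W_\tau}{\bar h}\Big)ds\Big|\le o_P(1)\int_0^n1\{|W_s-W_\tau|\le(R+1)\bar h\}ds.\tag{4.8}$$

Let $G(T)$ be $\sqrt T$, $\log T$ or $1$, according as $p=1$, $p=2$ or $p\ge3$. For bounded $g$ with compact support, $G(T)^{-1}\int_0^Tg(W_s)ds$ converges in distribution as $T\to\infty$, jointly in finitely many $g$.

- For $p\le2$ the limit is $Y\int g$ with $Y>0$ almost surely. This follows from continuity of local time for $p=1$. For $p=2$ it is the theorem of Kallianpur and Robbins (1953), combined with the ratio ergodic theorem (Revuz and Yor, 1999, Chapter X).
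- For $p\ge3$ the limit is $\int_0^\infty g(W_s)ds$, which is finite.

Split the integrals in (4.8) at $\tau$ and rescale each part. Since $\bar h^2G(n/\bar h^2)\asymp S(\bar h)$, the error in (4.8) is $o_P(S(\bar h))$, and $N(\bar h)=O_P(S(\bar h))$. Part (iii) follows as well. Indeed, along subsequences each rescaled time interval either grows without bound or stays bounded, and a bounded interval is negligible when $p\le2$.

For the lower bound, take $g=g_0ZZ'$, where $0\le g_0\le1$ is Lipschitz, supported in the unit ball and positive at zero. Keep only the longer side of $\tau$. For $p\le2$, the limit $Y\int g_0ZZ'$ is positive definite.

For $p\ge3$, a singular limit would force a nonzero quadratic polynomial to vanish on an initial segment of $W$. Let $J$ be the length of $Z$. For distinct positive times, $\det[Z(W_{s_1}),\dots,Z(W_{s_J})]$ is a nonzero polynomial in a random vector that has a density. Almost surely it is nonzero for all distinct positive rational times, so the limit is again positive definite. Thus $S(\bar h)/N_*(\bar h)=O_P(1)$.

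Finally, $h'\le h$ implies $N(h')\le N(h)$ and $N_*(h)\ge(h'/h)^4N_*(h')$. This gives the uniformity in (i). Applied to a sufficiently fine finite grid of powers of $n$, it gives (ii). $\square$

**LEMMA 4.4.** *Let $w\ne0$ be $\mathcal X$-measurable and $r=\|\Delta w\|/\|w\|$. The conditional standard deviation of $\sum w_tv_t/\|w\|$ differs from $\omega$ by at most $Cr$. If $r\to_P0$, then $\sum w_tv_t/\|w\|\to_DN(0,\omega^2)$ given $\mathcal X$.*

*Proof.* The spectral density of $v_t-(\sum\chi_j)e_t$ is at most $C|1-e^{is}|^2$. Its weighted sum therefore has conditional variance at most $C\|\Delta w\|^2$. Also $\max w_t^2\le\sum|w_t^2-w_{t-1}^2|\le2r\|w\|^2$, so Lyapunov's theorem applies to $\sum w_te_t$. $\square$

**LEMMA 4.5.** *Suppose A3 holds and fix a band. There is $\kappa>0$ such that $\sup_m|\hat\omega-\omega|=O_P(n^{-\kappa})$ and*
$$\Big|\sum_tf(d_t/h)\{y_t^+-m(x_t)-v_t\}\Big|\le U_n\|f\|_JS(h)^{1/2}\tag{4.9}$$
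*for all $f\in\mathcal F$, $h$ in the band and $m\in\mathcal M_n$, where $\mathbb E(U_n^2\mid\mathcal X)=O_P(n^{-2\kappa})$.*

*Proof.* In this proof, vector norms are taken over $I$. Since $\max_I|d_t|=O_P(\sqrt\ell)$ and $\ell\le h_n^2$, A3 applies throughout $I$ with probability tending to one. The squared norm of the Taylor remainder is then $O_P(M^2\ell^3)=O_P(1)$, uniformly in $m$.

Let $t_0$ be the first date in $I$ and $V_t=(1,(x_t-x_{t_0})'/\sqrt\ell)'$. By the invariance principle, $\ell^{-1}\sum_IV_tV_t'$ has an $O_P(1)$ inverse. The covariances and fourth cumulants of $(\xi_t,u_t)$ are summable, so $\mathbb E|\ell^{-1/2}\sum_IV_tu_t|^2=O(1)$. These facts bound the projection of $u$ on the regressors and give
$$\mathbb E\big(\sup_m\|\hat u-u\|^2\mid\mathcal X\big)=O_P(1).$$

By the Cauchy–Schwarz inequality, using $\hat u$ in place of $u$ changes each sample covariance by $O_P(\ell^{-1/2})$, uniformly in the lag. For covariances with $\xi$, this bound also holds in conditional root mean square. Sample covariances of $(\xi_t,u_t)$ at lags $|j|\le\ell^{1/4}$ have root mean squared error $O(\ell^{-1/2})$. The omitted tails are $O(\ell^{-1/4})$ by A1. Hence all the estimates have error $O_P(\ell^{-1/4})$. The vector $\hat\pi=(\hat\pi_0,\hat\pi_1)$ is linear in $\hat\delta_\pm$ with $\mathcal X$-measurable coefficients, so
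$$\mathbb E\big(\sup_m|\hat\pi-(\pi_0,\pi_1)|^2\mid\mathcal X\big)=O_P(\ell^{-1/2}).$$

The sum of the covariances of $\pi_0'\xi_0+\pi_1'\xi_1$ with $\xi_j$ is $\Omega(\pi_0+\pi_1)$ over all $j$, and $\Lambda(\pi_0+\pi_1)+\Gamma\pi_1$ over $j\ge1$. So (2.2) says that $\zeta_t=u_t-v_t-\pi_0'\xi_t-\pi_1'\xi_{t+1}$ is null. Now
$$y_t^+-m(x_t)-v_t=\zeta_t-(\hat\pi_0-\pi_0)'\xi_t-(\hat\pi_1-\pi_1)'\xi_{t+1}.$$
Apply Lemma 4.2 to $\zeta_t$ and to the coordinates of $\xi_t$ and $\xi_{t+1}$. Their suprema $[\,\cdot\,]$ are $\mathcal X$-measurable, and (4.9) follows. $\square$

**LEMMA 4.6.** *In the setting of Lemma 4.3, $Q(h)\asymp_PS(\bar h)$ and $b(h)=O_P(1)$, uniformly in $h\in[\bar h/C,C\bar h]$. Uniformly over pairs $h,h'$ in that interval, $|b(h')-b(h)|^2\le O_P(1)|h'/h-1|$.*

*Proof.* Write $Q_h(b)=\sum k_b(z_t)^2$, and note that $|k_b(z)|=(|1+b'z|-|z|^2)_+$. In particular, $k_b$ vanishes for $|z|\ge1+|b|$, and $Q(h)\le Q_h(0)\le N(h)$.

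Since $k_b(z)^2\ge\frac12(1+b'z)^2-|z|^4$, summation over $|z_t|\le\rho$ gives
$$Q_h(b)\ge\tfrac12N_*(\rho h)(1+\rho^2|b|^2)-\rho^4N(\rho h).$$
Let $\rho=\rho_n\to0$ with $\rho_n\ge1/\log n$. By Lemma 4.3(i), the last term is $o_P(N_*(\rho h))$. Since $S(\rho h)\ge\rho^2S(h)$, both $S(\bar h)/Q(h)$ and $|b(h)|$ are $O_P(\rho_n^{-2})$. As $\rho_n$ may tend to zero arbitrarily slowly, both are $O_P(1)$.

Now restrict to $|b|\le R$ and fix $\rho=1/(2+2R)$. Every term of $Q_h$ is convex in $b$. The terms with $|z_t|\le\rho$ equal $(1+b'z_t-|z_t|^2)^2$. Hence
$$Q_h(b)-Q(h)\ge\rho^2N_*(\rho h)|b-b(h)|^2.$$
Also $|Q_{h'}(b)-Q_h(b)|\le O_P(S(\bar h))|h'/h-1|$ uniformly in $|b|\le R$. Taking $b=b(h')$ completes the proof. $\square$

### 4.1 Proof of Theorem 2.1

Put $S=h\sqrt n$. The bound (4.8) holds with $x$ in place of $W_\tau$. Let $Y_n$ be the occupation density at zero of $(W_{ns}/\sqrt n)_{s\le1}$. It is positive and its law does not depend on $n$. Since $x$ and $h$ are $o(\sqrt n)$, continuity of local time gives
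$$S^{-1}\sum_tg(d_t/h)=Y_n\int g+o_P(1)\tag{4.10}$$
for Lipschitz $g$ with compact support.

By symmetry of $K$, the local linear weights are therefore proportional to $K(z_t)(1+\epsilon_nz_t)$ with $\epsilon_n=o_P(1)$. It suffices to prove (2.1) with $w_t$ replaced by $f_t=f(z_t)$, for each nonzero $f\in\mathcal F$.

Let $\phi=\sum\Phi_j$, so that $\Omega=\phi^2$. The two one-sided covariance sums with $\xi$ are $(\Omega,\Omega)$ for $\xi_t+\xi_{t+1}$, and $(0,\phi)$ for $\eta_{t+1}$. Hence
$$u_t=v_t+\frac{\delta_+-\delta_-}{\phi}\eta_{t+1}+\frac{\delta_-}{\Omega}(\xi_t+\xi_{t+1})+\zeta_t$$
with $\zeta$ null. By (4.4), $\sum f_t\zeta_t=o_P(S^{1/2})$.

Next,
$$\tfrac12\sum_{t=1}^nf_t(\xi_t+\xi_{t+1})=\tfrac12\sum_{t=1}^{n-1}(f_t+f_{t+1})\xi_{t+1}+O_P(1).$$
Each term on the right is the trapezoid rule for $\int_{x_t}^{x_{t+1}}f((y-x)/h)dy$. These integrals telescope to $O(h)$. Since $\max_{t\le n}|\xi_t|=o_P(h)$, with probability tending to one the total error is at most
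$$Ch^{-2}\sum_t|\xi_{t+1}|^3\,1(|d_t|\le2h).$$
This is $O_P(S/h^2)$ by (4.2). Both $h$ and $S/h^2$ are $o(S^{1/2})$, because $h=o(\sqrt n)$ and $h/n^{1/6}\to\infty$.

For the term in $\eta_{t+1}$ we use the following case of Wang (2014, Theorem 2.1). Let $a_{nt}$ be functions of $(\eta_j)_{j\le t}$ with $\max_t|a_{nt}|\to_P0$ and $n^{-1/2}\sum|a_{nt}|\to_P0$. Suppose $\sum a_{nt}^2$ converges, jointly with the normalized partial sums of $\eta$, to a positive finite functional of the limiting Brownian motion. Then $\sum a_{nt}\eta_{t+1}/(\sum a_{nt}^2)^{1/2}\to_DN(0,1)$.

By (4.10) and $S=o(n)$, these conditions hold for $a_{nt}=S^{-1/2}f_t$. The resulting ratio is $\mathcal X$-measurable. By (4.1), (4.2) and Lemma 4.4, $\sum f_tv_t/(\sum f_t^2)^{1/2}\to_DN(0,\omega^2)$ given $\mathcal X$. The two limits are thus independent, and (2.1) follows. $\square$

### 4.2 Proof of Theorem 2.2

Let $D=\sum_tK(z_t)(1,z_t')'(1,z_t')$. Then $w_t(h)=f(z_t)$, where $f(z)$ is the first coordinate of $K(z)D^{-1}(1,z')'$. By Lemma 4.3(ii), $\|f\|_J=O_P(n^\epsilon)/S(h)$ uniformly in $h\in\mathcal H_n$. The weights sum to one and at most $N(h)$ are nonzero, so $\|w(h)\|\ge N(h)^{-1/2}$. Consequently, for every $\epsilon>0$,
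$$\sup_{h\in\mathcal H_n}\|f\|_JS(h)^{1/2}/\|w(h)\|=O_P(n^{2\epsilon}).$$

Write
$$\widehat m^+(h)-m(x)=B_m(h)+\sum_tw_t(h)v_t+\mathrm{rem}.$$
Take $2\epsilon<\min(\kappa,1/q)$. By (4.9), $\mathbb E(\mathrm{rem}^2\mid\mathcal X)=o_P(\|w(h)\|^2)$, uniformly in $h$ and $m$. By (4.1) and Lemma 4.2, $\|\Delta w(h)\|/\|w(h)\|\to_P0$ uniformly in $h$.

Lemma 4.4 and Minkowski's inequality now give (2.3). Lemma 4.4 and the consistency of $\hat\omega$ give (2.4). $\square$

### 4.3 Proof of Theorem 2.3

From now on $S=S(h_n)$. Put $k_t=k_{b(h)}(z_t)$, $Q=Q(h)$ and $P=P(h)=\sum|k_t||z_t|^2$. The first order condition for $b(h)$ and the identity $k_t(1+b'z_t)=k_t^2+|k_t||z_t|^2$ give
$$\sum_tk_tz_t=0,\qquad\sum_tk_t=P+Q.\tag{4.11}$$

**Part (i).** Put $s=h^{-2}$ and $\mu=4\omega^2/M^2$. Then
$$Q(h)=F(s):=\min_a\sum_t(|1+a'd_t|-s|d_t|^2)_+^2.$$
The sum is convex and continuously differentiable in $(a,s)$. So $F$ is convex, nonincreasing and differentiable for $s>0$, with $F'(s)=-2P/s$. In particular, $\mu s^2+F(s)$ has a unique minimizer.

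At $h=h_n$ this objective is $O_P(S)$, by A3 and Lemma 4.6. Hence $h_n/h_{opt}=O_P(1)$ and $Q(h_{opt})=O_P(S)$. For every $C_n\to\infty$ with $C_n\le\log n$, Lemma 4.6 gives $Q(C_nh_n)/S\to_P\infty$. Monotonicity of $Q$ then gives $h_{opt}/h_n=O_P(1)$. It follows that $R_n\asymp_P1/S$.

The first order condition $2\mu s=-F'(s)$ reads
$$P=\frac{4\omega^2}{M^2h^4},\quad\text{so that}\quad R_n=\frac{\omega^2}{P+Q},\qquad\text{at }h=h_{opt}.\tag{4.12}$$

Let $p\le2$. Apply Lemma 4.3(iii) to $g-K\int g$. Since $h_n^pA_n\asymp_PS$, this gives $\sum g(d_t/h_n)/(h_n^pA_n)\to_P\int g$ for Lipschitz $g$ with compact support. By equicontinuity, $Q_h(b)/(h^pA_n)\to_P\int k_b^2$ uniformly for $(\log(h/h_n),b)$ in compact sets.

The limit is even in $b$. It is strictly convex, by the argument in Lemma 4.6. So $b(h_{opt})\to_P0$, and at $h=h_{opt}$,
$$\frac P{h^pA_n}\to_P\int|z|^2(1-|z|^2)_+dz.$$
The integral is $4/15$ for $p=1$ and $\pi/6$ for $p=2$. With (4.12), this proves (2.6).

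**Part (ii).** The following bounds are uniform in $h\in[h_n/C,Ch_n]$. By (4.11), $w_t^*(h)=f_h(z_t)$, where
$$f_h(z)=\frac{\tilde k_b(z)}{P+Q}+K(z)\,\iota'D^{-1}(1,z')',\qquad\iota=\frac{\sum_t\{k_t-\tilde k_b(z_t)\}(1,z_t')'}{P+Q}.\tag{4.13}$$
These weights satisfy $\sum w_t^*=1$ and $\sum w_t^*d_t=0$.

Both $k_b$ and $\tilde k_b$ vanish outside the ball of radius $R=1+|b|=O_P(1)$, and they differ by at most $C/\log n$. Lemmas 4.3 and 4.6 give $P+Q\asymp_PS$, $D^{-1}=O_P(1/S)$ and $\iota=o_P(1)$. Therefore
$$|w_t^*-k_t/(P+Q)|\le o_P(1/S)\,1(|z_t|\le R).$$
Since $Mh^2\asymp_PS^{-1/2}$, it follows that
$$\|w^*\|=\frac{\sqrt Q}{P+Q}+o_P(S^{-1/2}),\qquad\bar B:=\frac M2\sum_t|w_t^*||d_t|^2=\frac{Mh^2P}{2(P+Q)}+o_P(S^{-1/2}).\tag{4.14}$$
With probability tending to one, $Rh\le h_n\log n$. Then $\bar B$ bounds the absolute smoothing bias for every $m\in\mathcal M_n$.

The function $f_h(R\,\cdot)$ belongs to $\mathcal F$, and its $\|\cdot\|_J$ norm is $O_P(S^{-1}\log^Jn)$. So (4.9), at bandwidth $Rh$, shows that
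$$\widehat m^*(h)-\sum_tw_t^*m(x_t)=\sum_tw_t^*v_t+o_P(S^{-1/2}),\tag{4.15}$$
uniformly in $m$, with the same order in conditional root mean square. Lemma 4.2 gives $\|\Delta w^*\|/\|w^*\|\to_P0$. At $h=h_{opt}$, Lemma 4.4, (4.12) and (4.14) now yield
$$\mathcal R(\widehat m^*(h_{opt}))\le\frac{M^2h^4P^2/4+\omega^2Q}{(P+Q)^2}+o_P(1/S)=(1+o_P(1))R_n.$$

**Part (iii).** Let $h\asymp_Ph_n$ be $\mathcal X$-measurable, and put $A=Mh^2/2$. Since $|k_b(z)-1-b'z|\le|z|^2$, the functions
$$m_\theta(y)=\theta\,k_{b(h)}((y-x)/h),\qquad|\theta|\le A,\tag{4.16}$$
belong to $\mathcal M_n$ and satisfy $m_\theta(x)=\theta$. The process $u_t-v_t$ is $\mathcal X$-measurable. Given $\mathcal X$, observing $(y_t)$ is thus equivalent to observing $\theta k+v\in\mathbb R^n$.

Let $\Sigma$ be the covariance matrix of $v$, and put $\mathcal I=k'\Sigma^{-1}k=\sup_a(a'k)^2/(a'\Sigma a)$. The Parseval and Cauchy–Schwarz relations give
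$$\mathcal I\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\sum_tk_te^{its}|^2}{|\sum_j\chi_je^{ijs}|^2}ds\le\frac Q{\omega^2}+C\|k\|\|\Delta k\|=(1+o_P(1))\frac Q{\omega^2}.\tag{4.17}$$
The second inequality holds because the reciprocal of the denominator is within $C|1-e^{is}|$ of $\omega^{-2}$. The last step uses (4.1) and Lemmas 4.2 and 4.6.

Consider an affine estimator with slope vector $a$. Its average risk at $\theta=\pm A$ is at least
$$A^2(a'k-1)^2+(a'k)^2/\mathcal I\ge(A^{-2}+\mathcal I)^{-1}.$$
At $h=h_{opt}$, the right side is at least $(1-o_P(1))R_n$ by (4.17).

If $e_t$ is Gaussian, sufficiency reduces (4.16) to one observation from $N(\theta,1/\mathcal I)$ with $|\theta|\le A$. The minimax risk in that problem is at least $0.8(A^{-2}+\mathcal I)^{-1}$ (Donoho, Liu and MacGibbon, 1990). $\square$

### 4.4 Proof of Theorem 2.4

The function $Q$ is continuous and nondecreasing, and $1\le Q\le n$ because $z_\tau=0$. So (2.7) has a unique solution. Since $M^2h_n^4Q(h_n)\asymp_P1$, monotonicity gives $h_c\asymp_Ph_n$.

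**Part (i).** Both bandwidths depend on $(\omega,M)$ only through $\mu=4\omega^2/M^2$. Let $h_1,h_2$ correspond to $\mu_1<\mu_2$. We claim that
$$1\le h_2/h_1\le(\mu_2/\mu_1)^{1/2}.\tag{4.18}$$
For $h_c$ this follows from the monotonicity of $Q$. For $h_{opt}$, use $2\mu_is_i=-F'(s_i)$ with $s_i=h_i^{-2}$. As $-F'$ is nonincreasing, we first get $s_2\le s_1$ and then $\mu_2s_2\ge\mu_1s_1$.

Lemmas 4.5 and 4.6 now give $\hat h/h-1=O_P(n^{-\kappa})$ and $b(\hat h)-b(h)=O_P(n^{-\kappa/2})$, uniformly in $m$.

After division by $S$, each of $\sum k_t$, $D$ and the numerator of $\iota$ is Lipschitz in $(\log h,b)$, with constant $O_P(1)$ on the relevant bounded sets. Derivatives of $\tilde k_b(z)$ in $(z,b)$ up to order $J+1$ are $O_P(\log^{J+1}n)$. By (4.13), the function $f_{\hat h}(zh/\hat h)-f_h(z)$ therefore has $\|\cdot\|_J$ norm
$$O_P(S^{-1}n^{-\kappa/2}\log^{J+1}n).$$
Its support has radius $O_P(1)$.

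Put $\hat w=w^*(\hat h)$ and $w=w^*(h)$. The bound on $[v]$ in Lemma 4.2 and the bound on $N$ in Lemma 4.3 show that
$$\Big|\sum_t(\hat w_t-w_t)v_t\Big|+\|\hat w-w\|+M\sum_t|\hat w_t-w_t||d_t|^2=o_P(S^{-1/2}),\tag{4.19}$$
uniformly in $m$.

Both sets of weights reproduce affine functions, so the last term in (4.19) bounds the difference of their biases. Inequality (4.9) holds for all $f$ simultaneously, so (4.15) also holds at $\hat h$. Part (i) follows on applying Lemma 4.4 to the $\mathcal X$-measurable weights $w$.

**Part (ii).** Let $T$ be the studentized ratio in (i) at $\hat h_c$, and let $\hat B$ be $\bar B$ evaluated there. With probability tending to one, the absolute bias is at most $\hat B$. On that event, $T\le\mathsf z_{1-\alpha}$ implies $\hat L\le m(x)$. This proves (2.8).

Likewise, $T\ge-\mathsf z_\beta$ implies $m(x)-\hat L\le2\hat B+c\,\hat\omega\|\hat w\|$. At $h=h_c$ we have $c\,\omega=Mh^2\sqrt Q$. By (4.14) and (4.19),
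$$2\hat B+c\,\hat\omega\|\hat w\|=\frac{Mh_c^2P+c\,\omega\sqrt Q}{P+Q}+o_P(S^{-1/2})=(1+o_P(1))Mh_c^2.$$
This proves the second assertion.

**Part (iii).** Use (4.16) with $h=h_c$ and the two values $\theta_\pm=\pm(1-\epsilon/2)A$. By (4.17), the corresponding Gaussian laws are separated by
$$(\theta_+-\theta_-)\mathcal I^{1/2}\le(1-\epsilon/2)c+o_P(1)$$
standard deviations. By (2.8), the test that rejects when $L>\theta_-$ has conditional size at most $\alpha+o_P(1)$ at $\theta_-$. By the Neyman–Pearson lemma, its conditional power at $\theta_+$ is at most $\beta'+o_P(1)$, where $\mathsf z_{\beta'}=\mathsf z_\beta-c\epsilon/2$. The event $\theta_+-L\le(1-\epsilon)Mh_c^2$ implies rejection. This proves (iii). $\square$

### 4.5 Proof of Corollary 2.1

The central limit theorem gives $|x|\asymp_P\sqrt n$. Put $g=n^{\gamma_3}$. On the ball of radius $g$ about $x$, we have $|D^2m|\asymp_Pn^{\nu/2-1}$ and $|D^3m|=O_P(n^{(\nu-3)/2})$. Hence $M^2\asymp_Pn^{\nu-2}$. Taylor's theorem gives A3 with the stated $h_n$, and the last column of the table is $1/S(h_n)$. Moreover,
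$$|D^2m(x)|/M=1+O_P(g/\sqrt n).$$

Consider the local quadratic regression on $Z(d_t/g)$. By Lemmas 4.2 and 4.3, its coefficients differ from the Taylor coefficients by
$$O_P\big(S(g)^{-1/2}\log n+Mg^3/\sqrt n\big).$$
Divide by $Mg^2$ and use $Mh_n^2\asymp_PS(h_n)^{-1/2}\ge S(g)^{-1/2}$. This gives
$$\hat M/M-1=O_P\big((h_n/g)^2\log n+g/\sqrt n\big)=O_P(n^{-\kappa'})$$
for some $\kappa'>0$.

By (4.18), the estimated bandwidths again have polynomially small relative error. The bias allowance in $\hat L$ changes by $o_P(S^{-1/2})$. The proofs of Theorem 2.4(i)–(ii) therefore apply unchanged. $\square$

## REFERENCES

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica*, 86, 655–683.

Bandi, F. M., V. Corradi and D. Wilhelm (2016). Possibly nonstationary cross-validation. Cemmap Working Paper CWP11/16.

Bickel, P. J. and B. Li (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes–Monograph Series*, 54, 177–186.

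Chan, N. and Q. Wang (2015). Nonlinear regressions with nonstationary time series. *Journal of Econometrics*, 185, 182–195.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 238–270.

Donoho, D. L., R. C. Liu and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 18, 1416–1437.

Duffy, J. A. (2017). Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression. *Econometric Theory*, 33, 1387–1417.

Einmahl, U. (1989). Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *Journal of Multivariate Analysis*, 28, 20–68.

Jeganathan, P. (2004). Convergence of functionals of sums of r.v.s to local times of fractional stable motions. *Annals of Probability*, 32, 1771–1795.

Kallianpur, G. and H. Robbins (1953). Ergodic property of the Brownian motion process. *Proceedings of the National Academy of Sciences*, 39, 525–533.

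Karlsen, H. A., T. Myklebust and D. Tjøstheim (2007). Nonparametric estimation in a nonlinear cointegration type model. *Annals of Statistics*, 35, 252–299.

Li, D., P. C. B. Phillips and J. Gao (2020). Kernel-based inference in time-varying coefficient cointegrating regression. *Journal of Econometrics*, 215, 607–632.

Liang, H., P. C. B. Phillips, H. Wang and Q. Wang (2016). Weak convergence to stochastic integrals for econometric applications. *Econometric Theory*, 32, 1349–1375.

Park, J. Y. (1992). Canonical cointegrating regressions. *Econometrica*, 60, 119–143.

Phillips, P. C. B. (1991). Optimal inference in cointegrated systems. *Econometrica*, 59, 283–306.

Phillips, P. C. B. and B. E. Hansen (1990). Statistical inference in instrumental variables regression with I(1) processes. *Review of Economic Studies*, 57, 99–125.

Phillips, P. C. B. and J. Y. Park (1998). Nonstationary density estimation and kernel autoregression. Cowles Foundation Discussion Paper 1181.

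Revuz, D. and M. Yor (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Sacks, J. and D. Ylvisaker (1978). Linear estimation for approximately linear models. *Annals of Statistics*, 6, 1122–1137.

Saikkonen, P. (1991). Asymptotically efficient estimation of cointegration regressions. *Econometric Theory*, 7, 1–21.

Saikkonen, P. and I. Choi (2004). Cointegrating smooth transition regressions. *Econometric Theory*, 20, 301–340.

Wang, Q. (2014). Martingale limit theorem revisited and nonlinear cointegrating regression. *Econometric Theory*, 30, 509–535.

Wang, Q. and P. C. B. Phillips (2009). Structural nonparametric cointegrating regression. *Econometrica*, 77, 1901–1948.

Wang, Q. and P. C. B. Phillips (2016). Nonparametric cointegrating regression with endogeneity and long memory. *Econometric Theory*, 32, 359–401.

Wang, Q. and P. C. B. Phillips (2020). Optimal bandwidth selection in nonlinear cointegrating regression. Manuscript, version of August 9, 2020.
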